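\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dv}{{\mathbf d}}
\newcommand{\ev}{{\mathbf e}}
\newcommand{\gv}{{\mathbf g}}
\newcommand{\pv}{{\mathbf p}}
\newcommand{\qv}{{\mathbf q}}
\newcommand{\uv}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\xv}{{\mathbf x}}
\newcommand{\yv}{{\mathbf y}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Fq}{{\mathbb F}_{\qsf}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Achievability for\\ Demand-Private Hotplug Caching}
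\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In hotplug coded caching, $\Ksf$ users fill their caches and $\Ksf'$ of
them later request linear combinations of the files. The number $\Ksf'$ is
known at placement, but the set of active users is not. Ma and Tuninetti
showed that these requests can be served, with demand privacy against
colluding users, at the load of a classical system with $\Ksf'$ users and
with a memory size that in general depends on $\Ksf$. Their proof adds an
outer code to a known scheme, whose redundant multicast messages are
removed by a separate combinatorial argument. This paper gives a short
self-contained proof that needs neither step. Files are treated as elements
of an exterior power, and the server broadcasts one sum of wedge products.
Decoding is an application of the product rule, and the load is a count of
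basis vectors. The proof yields a stronger statement: in the limit of large
files, the entire tradeoff of the privacy keys scheme for $\Ksf'$ users is
achievable for every $\Ksf\geq\Ksf'$, and its subpacketization is preserved
when the field has at least $\Ksf$ elements.
\end{abstract}

\section{Introduction}\label{sec:intro}

Coded caching, due to Maddah-Ali and Niesen
(MAN)~\cite{man}, lets one transmission on a shared link serve several
users at once. Caches are filled in a {\it placement phase}, before the
demands are known, and coded multicast messages are sent in a
{\it delivery phase}. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{yma} showed
that, when demands repeat, some MAN messages can be rebuilt from the others
and need not be sent. Wan {\it et al.}~\cite{slfr} obtained the YMA load
for Scalar Linear Function Retrieval (SLFR), where each user wants a linear
combination of the files. Over a general field their scheme requires
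suitably chosen signs in the messages and a proof that the omitted messages
can still be rebuilt; see also~\cite{general}.

Two further requirements concern us here. The first is {\it demand privacy
against colluding users}. Yan and Tuninetti~\cite{pk} met it with
{\it privacy keys}: each demand is masked by a random vector, and the user
caches what it needs to undo the mask. The second is tolerance of
{\it offline users}, formalized by Ma and Tuninetti in the hotplug
model~\cite{hotplug}, where only $\Ksf'$ of the $\Ksf$ users take part in
the delivery. Hotplug schemes have been built from Maximum Distance
Separable (MDS) codes~\cite{hotplug,journal} and from combinatorial
designs~\cite{designs}.

Ma and Tuninetti treated both requirements together in~\cite{source}; an
extended treatment is in~\cite{journal}. Their main theorem attains the
load of a system with $\Ksf'$ users by applying a long MDS code to the
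subfiles, which in general increases the memory size. For the model without
privacy, Tuninetti recently embedded row-wise schemes in Reed--Solomon
codes~\cite{rowwise}, and the YMA scheme in Reed--Muller
codes~\cite{rm}, so that offline users cost neither load nor
memory.\footnote{The full text of~\cite{rm} was not available for this
paper. Our account of it rests on excerpts of its introduction and on the
announcement in~\cite[footnote~2]{rowwise}. We claim no priority for the
fact that the dependence on $\Ksf$ can be removed.}
A proof that embeds a classical scheme has two layers: the outer code, and
the analysis of the embedded scheme, which includes the reconstruction of
the omitted messages.

{\bf This paper proves the main theorem of~\cite{source} directly, from one
identity and one dimension count in the exterior algebra.}
The proof has no outer code on the subfiles, no leader users, and no
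messages to reconstruct. It also gives a memory size independent of $\Ksf$,
so it covers the second scheme of~\cite{source} as well.

Several ingredients are borrowed. The masking of the demands and the
privacy argument come from~\cite{pk}. Giving the users vectors in general
position comes from~\cite{hotplug}. The identity we use is the classical
product rule for contraction. Closely related algebra underlies the
determinant codes of Elyasi and Mohajer~\cite{det} for distributed storage
and their multilinear treatment by Duursma, Li and Wang~\cite{dlw}; the
difference of binomial coefficients in our load also occurs there as a
repair bandwidth~\cite[Proposition~4]{dlw}. The contribution of this paper
is the use of this algebra to carry out placement, delivery and decoding
for the caching problem.

Section~\ref{sec:formulation} sets up the model and recalls the theorem
of~\cite{source} and the algebra we need. Section~\ref{sec:main} states our
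result and deduces that theorem from it. Section~\ref{sec:proof} contains
the proof, Section~\ref{sec:example} an example, and
Section~\ref{sec:conclusion} closing comments.

\section{Problem Formulation and Known Results}\label{sec:formulation}

\subsection{Notation Convention}
We write $[b]:=\{1,\ldots,b\}$, $[0:b]:=\{0,\ldots,b\}$ and
$[x]^+:=\max(x,0)$. The family of $t$-element subsets of $\Gc$ is
$\Omega_{\Gc}^t$, and $\binom{a}{b}=0$ unless $0\leq b\leq a$. A set used
as the subscript of a file, cache, demand or key denotes a collection, as in
$Z_\Bc=(Z_j:j\in\Bc)$. The dot product is
$\gv\cdot\uv=\sum_i g_iu_i$.

\subsection{Problem Formulation}
We use the $(\Ksf,\Ksf',\Nsf)$ hotplug model of~\cite{source}, with
$1\leq\Ksf'\leq\Ksf$. A server holds $\Nsf\geq1$ files
$F_1,\ldots,F_\Nsf$, each uniform on $\Fq^{\Bsf}$. It shares private
randomness $\tau_j$ with user $j\in[\Ksf]$, and fills that user's cache
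$Z_j$ with at most $\Msf\Bsf$ symbols. Afterwards a set
$\Ic\in\Omega_{[\Ksf]}^{\Ksf'}$ of users becomes active. User $j\in\Ic$
submits a demand $\dv_j\in\Fq^{\Nsf}$ and wants
\begin{align}
\langle\dv_j,F_{[\Nsf]}\rangle:=\sum_{n\in[\Nsf]}d_{j,n}F_n .
\end{align}
The server then broadcasts a signal $X$. The files, the individual demands
and the $\tau_j$ are mutually independent. The caches may not depend on
$\Ic$, and for every $\Ic$ we require
\begin{subequations}\label{eq:constraints}
\begin{align}
&H(Z_j\mid F_{[\Nsf]},\tau_j)=0,\ \forall j\in[\Ksf],\label{eq:cache}\\
&H(X\mid \dv_\Ic,F_{[\Nsf]},\tau_{[\Ksf]})=0,\label{eq:signal}\\
&H(\langle\dv_j,F_{[\Nsf]}\rangle\mid X,\dv_j,Z_j)=0,\ \forall j\in\Ic,
  \label{eq:correct}\\
&I(\dv_{\Ic\setminus\Bc};X,\dv_\Bc,Z_\Bc\mid F_{[\Nsf]})=0,\
  \forall\, \emptyset\neq\Bc\subseteq\Ic .\label{eq:private}
\end{align}
\end{subequations}
Here~\eqref{eq:correct} expresses correct decoding and~\eqref{eq:private}
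privacy against the coalition $\Bc$.

A pair $(\Msf,\Rsf)$ of {\it memory size} and {\it load} is
{\it achievable} if~\eqref{eq:constraints} can be met with a signal of at
most $\Rsf\Bsf+o(\Bsf)$ symbols as $\Bsf\to\infty$, for all active sets and
demands. Thus, as in~\cite{source}, a header whose length does not grow
with $\Bsf$ is not charged to the load. The {\it subpacketization} is the
number of equal parts into which a file is cut. Throughout,
$\rsf':=\min(\Ksf',\Nsf)$ and, for $t\in[0:\Ksf']$,
\begin{align}
\Lsf_t:=\binom{\Ksf'}{t},\qquad
\Rsf_t:=\frac{\binom{\Ksf'}{t+1}-\binom{\Ksf'-\rsf'}{t+1}}{\Lsf_t}.
\label{eq:load}
\end{align}

\subsection{MDS-Coded Scheme for the Hotplug Model}
The following is the result that we set out to prove again.

\begin{thm}[Ma and Tuninetti~{\cite[Theorem~3]{source}}]\label{thm:MT}
Over a sufficiently large field, the lower convex envelope of $(\Nsf,0)$
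and the points $(\Msf^{\rm(MT)}_t,\Rsf_t)$, $t\in[0:\Ksf']$, is achievable
in the $(\Ksf,\Ksf',\Nsf)$ hotplug model under~\eqref{eq:constraints},
where
\begin{align}
\Msf^{\rm(MT)}_t:=
\frac{\Nsf\binom{\Ksf-1}{t-1}+\left[\Lsf_t-\binom{\Ksf-1}{t-1}\right]^+}
     {\Lsf_t}.
\end{align}
The point with index $t$ has subpacketization $\Lsf_t$.
\end{thm}

The proof in~\cite{source} encodes each file with a
$\big[\binom{\Ksf}{t},\Lsf_t\big]$ MDS code, selects enough independent
coded keys for each user, and forms one message for each
$(t+1)$-subset of $\Ic$. The term $\binom{\Ksf'-\rsf'}{t+1}$
in~\eqref{eq:load} is then imported from~\cite{slfr}. None of these steps
is used below.

\subsection{Exterior Products}
Let $V=\Fq^{\Ksf'}$. Its exterior power $\Lambda^s$ is spanned by products
$\vv_1\wedge\cdots\wedge\vv_s$ of vectors of $V$. The product is
associative and multilinear, and it vanishes if two factors are equal. By
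convention $\Lambda^0=\Fq$ and $\Lambda^{-1}=\{0\}$. We use two textbook
facts, valid in every characteristic~\cite[Ch.~III, \S7]{bourbaki}:
\begin{itemize}
\item An alternating multilinear function of $s$ vectors defines a linear
map on $\Lambda^s$.
\item If $\xv_1,\ldots,\xv_{\Ksf'}$ is any basis of $V$, then the products
$\xv_\Sc:=\bigwedge_{i\in\Sc}\xv_i$, $\Sc\in\Omega^s_{[\Ksf']}$, with the
factors in increasing order, form a basis of $\Lambda^s$.
\end{itemize}
For $\gv\in V$, the {\it contraction}
$\partial_\gv:\Lambda^s\to\Lambda^{s-1}$ is the linear map
\begin{align}
\partial_\gv(\vv_1\wedge\cdots\wedge\vv_s):=
\sum_{i\in[s]}(-1)^{i-1}(\gv\cdot\vv_i)\bigwedge_{k\neq i}\vv_k .
\label{eq:contraction}
\end{align}
It is well defined: the right side is multilinear, and if
$\vv_i=\vv_{i+1}$ then terms $i$ and $i+1$ cancel and all others vanish.
Separating the first term of the sum from the rest gives the
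{\it product rule}
\begin{align}
\partial_\gv(\uv\wedge f)=(\gv\cdot\uv)\,f-\uv\wedge\partial_\gv f,
\quad \uv\in V,\ f\in\Lambda^s .
\label{eq:product}
\end{align}

\section{Main Results}\label{sec:main}

\begin{thm}[Exterior Product Scheme]\label{thm:main}
Over any finite field, the lower convex envelope of $(0,\Nsf)$ and the
points
\begin{align}
(\Msf_t,\Rsf_t):=\Big(1+\frac{t}{\Ksf'}(\Nsf-1),\ \Rsf_t\Big),
\quad t\in[0:\Ksf'],
\label{eq:points}
\end{align}
is achievable in the $(\Ksf,\Ksf',\Nsf)$ hotplug model
under~\eqref{eq:constraints}. If a linear $[\Ksf,\Ksf']$ MDS code exists
over $\Fq$, in particular if $\qsf\geq\Ksf$, then the point with index $t$
has subpacketization $\Lsf_t$: whenever $\Lsf_t$ divides $\Bsf$, each cache
holds $\Msf_t\Bsf$ symbols and the signal has $\Rsf_t\Bsf+\Ksf'\Nsf$
symbols.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:MT} from Theorem~\ref{thm:main}]
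The loads and subpacketizations agree, and
$(\Msf_{\Ksf'},\Rsf_{\Ksf'})=(\Nsf,0)$. Since $[x]^+\geq x$ and
$\Ksf\geq\Ksf'$,
\begin{align*}
\Lsf_t\Msf^{\rm(MT)}_t
&\geq\Lsf_t+(\Nsf-1)\binom{\Ksf-1}{t-1}\\
&\geq\Lsf_t+(\Nsf-1)\binom{\Ksf'-1}{t-1}=\Lsf_t\Msf_t .
\end{align*}
A scheme remains valid when the caches are larger than it needs.
\end{proof}

\begin{rem}[Memory size]
The last inequality is strict if $\Ksf>\Ksf'$, $\Nsf\geq2$ and $t\geq2$.
For instance, with $(\Ksf,\Ksf',\Nsf)=(30,12,20)$ and $t=2$, the memory
needed for load $10/3$ drops from $617/66\approx9.35$ to
$25/6\approx4.17$. The points~\eqref{eq:points} are those of the privacy
keys scheme~\cite{pk} for $\Ksf'$ users. They are called the ``foresight''
tradeoff in~\cite{source}, where they are attained for
$t\in\{0,1,\Ksf'-1,\Ksf'\}$. In particular, the segment between
$t=\Ksf'-1$ and $t=\Ksf'$ is~\cite[Theorem~4]{source}.
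\end{rem}

\begin{rem}[Field size]
The condition on the field is no stronger than the one in~\cite{source}.
For $1\leq t<\Ksf'$, the MDS code used there has dimension
$\Lsf_t\geq\Ksf'$ and redundancy
$\sum_{i=\Ksf'}^{\Ksf-1}\binom{i}{t-1}\geq\Ksf-\Ksf'$, so it can be
shortened and punctured to a $[\Ksf,\Ksf']$ MDS code. The two remaining
values need no code. For $t=\Ksf'$ the users cache everything. For $t=0$
the caches below do not depend on the vectors $\gv_j$, so the server can
assign the unit vectors to the active users and announce $\Ic$.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix public vectors $\gv_1,\ldots,\gv_\Ksf\in V$, any $\Ksf'$ of which are
linearly independent, i.e., the columns of a generator matrix of a
$[\Ksf,\Ksf']$ MDS code. For $\qsf\geq\Ksf$ one can take
$\gv_j=(1,\alpha_j,\ldots,\alpha_j^{\Ksf'-1})$ with distinct $\alpha_j$.
Other fields are handled at the end. Write $\partial_j:=\partial_{\gv_j}$.

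\paragraph{File Partition}
Fix $t\in[0:\Ksf']$. Since $\dim\Lambda^t=\Lsf_t$, a file of $\Lsf_t$
symbols can be read as an element
\begin{align*}
F_n\in\Lambda^t,\quad n\in[\Nsf].
\end{align*}
We describe the scheme for this file length. Longer files are cut into
blocks of $\Lsf_t$ symbols, and all blocks are processed with the same
vectors $\pv_j$ and $\uv_n$ defined below.

\paragraph{Cache Placement}
Let $\tau_j=\pv_j$ be uniform on $\Fq^{\Nsf}$, and call
$P_j:=\langle\pv_j,F_{[\Nsf]}\rangle\in\Lambda^t$ the key of user $j$.
Since $\gv_j\neq0$, we can fix a public basis $\xv_1,\ldots,\xv_{\Ksf'}$ of
$V$, depending on $j$, with $\gv_j\cdot\xv_1=1$ and $\gv_j\cdot\xv_i=0$ for
$i>1$. In the resulting basis of $\Lambda^t$, user $j$ stores
\begin{itemize}
\item the coefficients of every $F_n$ on the $\xv_\Sc$ with $1\in\Sc$;
\item the coefficients of $P_j$ on the $\xv_\Sc$ with $1\notin\Sc$.
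\end{itemize}
This satisfies~\eqref{eq:cache} and takes
$\Nsf\binom{\Ksf'-1}{t-1}+\binom{\Ksf'-1}{t}=\Msf_t\Lsf_t$ symbols.
By~\eqref{eq:contraction}, $\partial_j\xv_\Sc$ equals
$\xv_{\Sc\setminus\{1\}}$ if $1\in\Sc$ and is zero otherwise. Hence user
$j$ knows $\partial_jF_n$ for every $n$.

\paragraph{Delivery Phase}
For $j\in\Ic$ let $\qv_j:=\pv_j+\dv_j$. The vectors $\gv_j$, $j\in\Ic$,
form a basis of $V$, so for each $n\in[\Nsf]$ there is a unique
$\uv_n\in V$ with
\begin{align}
\gv_j\cdot\uv_n=q_{j,n},\quad\forall j\in\Ic .
\label{eq:u}
\end{align}
The server sends
\begin{align}
X=(\uv_1,\ldots,\uv_\Nsf,W),\quad
W:=\sum_{n\in[\Nsf]}\uv_n\wedge F_n ,
\label{eq:X}
\end{align}
which satisfies~\eqref{eq:signal}. The header $\uv_1,\ldots,\uv_\Nsf$ has
$\Ksf'\Nsf$ symbols.

The $\uv_n$ span a space of dimension at most $\rsf'$. By a fixed public
rule applied to the header, choose a basis $\yv_1,\ldots,\yv_{\Ksf'}$ of
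$V$ whose first $\rsf'$ vectors span a space containing every $\uv_n$. Then
$W\in\Lambda^{t+1}$ is a combination of products $\yv_i\wedge\yv_\Tc$ with
$i\leq\rsf'$, so it involves only those $\yv_\Sc$ for which $\Sc$ meets
$[\rsf']$. The server sends $W$ as the list of these coefficients, whose
number is
\begin{align}
\binom{\Ksf'}{t+1}-\binom{\Ksf'-\rsf'}{t+1}=\Rsf_t\Lsf_t .
\label{eq:count}
\end{align}

\paragraph{Proof of Correctness}
User $j\in\Ic$ obtains $\qv_j$ from~\eqref{eq:u}, and hence
$\pv_j=\qv_j-\dv_j$. It can therefore compute the coefficients of $P_j$
with $1\in\Sc$ from those of the files, and so knows all of $P_j$.
By~\eqref{eq:product} and~\eqref{eq:u},
\begin{align*}
\partial_jW=\langle\qv_j,F_{[\Nsf]}\rangle
-\sum_{n\in[\Nsf]}\uv_n\wedge\partial_jF_n ,
\end{align*}
that is,
\begin{align}
\langle\dv_j,F_{[\Nsf]}\rangle
=\partial_jW+\sum_{n\in[\Nsf]}\uv_n\wedge\partial_jF_n-P_j .
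\label{eq:decode}
\end{align}
The user knows every term on the right, which proves~\eqref{eq:correct}.

\paragraph{Proof of Privacy}
Fix $\Bc\subseteq\Ic$. For every value of $(F_{[\Nsf]},\dv_\Ic)$, the
collection $\qv_\Ic=\pv_\Ic+\dv_\Ic$ is uniform. Thus $F_{[\Nsf]}$,
$\qv_\Ic$, $\dv_\Bc$ and $\dv_{\Ic\setminus\Bc}$ are mutually independent.
The signal $X$ is a function of $(F_{[\Nsf]},\qv_\Ic)$, and $Z_\Bc$ is a
function of $F_{[\Nsf]}$ and $\pv_\Bc=\qv_\Bc-\dv_\Bc$. By data processing,
\begin{multline*}
I(\dv_{\Ic\setminus\Bc};X,\dv_\Bc,Z_\Bc\mid F_{[\Nsf]})\\
\leq I(\dv_{\Ic\setminus\Bc};\qv_\Ic,\dv_\Bc\mid F_{[\Nsf]})=0,
\end{multline*}
which proves~\eqref{eq:private}.

\paragraph{Memory Sharing and Small Fields}
Let $\theta_t\geq0$ with $\sum_t\theta_t\leq1$. For each $t$, apply the
scheme with index $t$ to $\lfloor\theta_t\Bsf/\Lsf_t\rfloor$ blocks of
every file, always with the same $\pv_j$ and $\uv_n$. Broadcast the
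remaining symbols of all files uncoded. The caches hold at most
$\Bsf\sum_t\theta_t\Msf_t$ symbols, and the signal has
\begin{align*}
\Bsf\Big(\sum_t\theta_t\Rsf_t+\big(1-\sum_t\theta_t\big)\Nsf\Big)+O(1)
\end{align*}
symbols. The proof of privacy applies unchanged. This gives the lower
convex envelope.

Finally, if $\qsf<\Ksf$, choose $m$ with $\qsf^m\geq\Ksf$ and identify
groups of $m$ file symbols with elements of $\mathbb F_{\qsf^m}$, sending
any leftover symbols uncoded. The identification is $\Fq$-linear, so it
preserves the demanded combinations. Running the scheme over
$\mathbb F_{\qsf^m}$ gives the same memory size and load.\hfill$\square$

\begin{rem}[Relation to the classical messages]
Take the basis $(\xv_j:j\in\Ic)$ of $V$ dual to $(\gv_j:j\in\Ic)$, and
write $F_n=\sum_\Tc F_{n,\Tc}\xv_\Tc$. Then $\partial_jF_n$ carries exactly
the $F_{n,\Tc}$ with $j\in\Tc$, and the coefficient of $\xv_\Sc$ in $W$ is
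\begin{align*}
\sum_{j\in\Sc}(-1)^{|\{i\in\Sc:\,i<j\}|}
\sum_{n\in[\Nsf]}q_{j,n}F_{n,\Sc\setminus\{j\}} .
\end{align*}
These are the MAN placement and signed MAN messages for the active users.
The simplification comes from not committing to this basis. In the basis
$\yv_\Sc$, the coordinates that need not be sent are zero.
\end{rem}

\begin{rem}[Two variants]
If privacy is not required, take $\pv_j=0$ and store no key. This gives the
points $(\Nsf t/\Ksf',\Rsf_t)$ for SLFR, which form the YMA tradeoff
embedded in~\cite{rm}. If privacy is required but all demands are single
files, draw $\pv_j$ uniformly among the vectors whose entries sum to $-1$,
as in~\cite{pk}. Each $\qv_j$ is then uniform among the vectors with sum
zero, whatever the demands, so privacy holds as before. Moreover,
$\sum_n\uv_n=0$ by~\eqref{eq:u}, so $\rsf'$ can be replaced by
$\min(\Ksf',\Nsf-1)$ in~\eqref{eq:count}.
\end{rem}

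\section{Example for $(\Ksf,\Ksf',\Nsf)=(6,3,3)$}\label{sec:example}

We take the parameters of the example in~\cite{source}, with $\qsf=7$ and
$\gv_j=(1,j,j^2)$ for $j\in[6]$. Identify $\Lambda^2$ with $V$ through the
basis $(\ev_2\wedge\ev_3,\ev_3\wedge\ev_1,\ev_1\wedge\ev_2)$, where the
$\ev_i$ are the unit vectors, and $\Lambda^3$ with $\Fq$ through
$\ev_1\wedge\ev_2\wedge\ev_3$. All operations then become dot and cross
products, and~\eqref{eq:product} is the expansion of a vector triple
product. Each file is a vector $F_n=(a_n,b_n,c_n)$.

\subsection{Case $t=1$}
User $j$ stores the three symbols $\gv_j\cdot F_n$ and the last two entries
of $P_j$. Besides the header, the server sends the three entries of
$W=\sum_n\uv_n\times F_n$. Equation~\eqref{eq:decode} reads
\begin{align*}
\langle\dv_j,F_{[3]}\rangle
=W\times\gv_j+\sum_{n\in[3]}(\gv_j\cdot F_n)\,\uv_n-P_j .
\end{align*}
This attains $(\Msf,\Rsf)=(5/3,1)$, the same point as
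Theorem~\ref{thm:MT}.

\subsection{Case $t=2$}
User $j$ stores the seven symbols
\begin{align*}
Z_j=\{b_n-ja_n,\ c_n-j^2a_n:n\in[3]\}\cup
\Big\{\sum_{n\in[3]}p_{j,n}a_n\Big\}.
\end{align*}
The first six determine $\partial_jF_n=F_n\times\gv_j$ for all $n$. Besides
the header, the server sends the single symbol $W=\sum_n\uv_n\cdot F_n$.
Equation~\eqref{eq:decode} reads
\begin{align*}
\langle\dv_j,F_{[3]}\rangle
=W\gv_j+\sum_{n\in[3]}\uv_n\times(F_n\times\gv_j)-P_j .
\end{align*}
This attains $(\Msf,\Rsf)=(7/3,1/3)$. For the same $t$,
Theorem~\ref{thm:MT} has memory size $5$, and~\cite{source} reaches $7/3$
by a separate construction.

In both cases $\rsf'=\Ksf'$, so no coordinate of $W$ is dropped. For a case
where one is, take $\Ksf'=4$, $\Nsf=2$ and $t=1$. Then $\uv_1$ and $\uv_2$
lie in the span of $\yv_1$ and $\yv_2$, so $W$ has no term in
$\yv_3\wedge\yv_4$, and five of its six coordinates suffice.

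\section{Conclusion}\label{sec:conclusion}
The main theorem of~\cite{source} follows from the product
rule~\eqref{eq:product}, the count~\eqref{eq:count}, and a one-time pad on
the demands. The same argument attains the privacy keys tradeoff for
$\Ksf'$ users at every memory size, however many users are offline. We have
proved achievability only. Whether the optimal private tradeoff is itself
independent of $\Ksf$ is not settled here.

\begin{thebibliography}{99}

\bibitem{man}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
{\it IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{yma}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory
tradeoff for caching with uncoded prefetching,''
{\it IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.

\bibitem{slfr}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal load-memory
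tradeoff of cache-aided scalar linear function retrieval,''
arXiv:2001.03577, 2020.

\bibitem{general}
Y.~Ma and D.~Tuninetti, ``A general coded caching scheme for scalar linear
function retrieval,'' arXiv:2102.02122, 2021.

\bibitem{pk}
Q.~Yan and D.~Tuninetti, ``Fundamental limits of caching for demand privacy
against colluding users,'' arXiv:2008.03642, 2020.

\bibitem{hotplug}
Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in
{\it Proc. IEEE ISIT}, pp.~1133--1138, 2022.

\bibitem{journal}
Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users, with
and without demand privacy against colluding users,'' arXiv:2401.06894,
2024.

\bibitem{designs}
C.~Rajput and B.~S. Rajan, ``Improved hotplug caching schemes using PDAs
and $t$-designs,'' arXiv:2311.02856, 2023.

\bibitem{source}
Y.~Ma and D.~Tuninetti, ``Demand privacy in hotplug caching systems,''
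arXiv:2305.06518, 2023.

\bibitem{rowwise}
D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded
placements,'' arXiv:2611.03045, 2026.

\bibitem{rm}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference
elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

\bibitem{det}
M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for
exact-repair regenerating codes,'' {\it IEEE Trans. Inf. Theory}, vol.~62,
no.~12, pp.~6683--6697, 2016.

\bibitem{dlw}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed
storage,'' {\it SIAM J. Appl. Algebra Geom.}, vol.~5, pp.~552--587, 2021;
arXiv:2006.08911.

\bibitem{bourbaki}
N.~Bourbaki, {\it Algebra I, Chapters 1--3}. Springer, 1989.

\end{thebibliography}

\end{document}
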